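# A SHORT CONVERGENCE PROOF FOR THE ALTERNATING DIRECTION AUGMENTED LAGRANGIAN METHOD FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wen, Goldfarb and Yin that their two-splitting scheme for semidefinite programming (SDP) converges to a primal and dual solution, from any starting point and for any fixed penalty parameter. We assume that the constraints are linearly independent and that a Karush–Kuhn–Tucker (KKT) point exists. The latter condition is necessary. It replaces the original Slater condition, which by itself does not ensure that there is a solution. The Pythagorean theorem shows that each iteration lowers a squared distance to every solution by at least the squared infeasibility of the current iterate, and compactness does the rest. No theory of fixed points or operator splitting is used. Under the same assumptions, this estimate also yields a known bound on the infeasibility and the known convergence for all step sizes in $(0,2)$.

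**Key words.** semidefinite programming, alternating direction method, Fejér monotonicity

**AMS subject classifications.** 90C22, 90C25, 65K05

## 1. Introduction

This paper concerns the convergence of the alternating direction augmented Lagrangian method for SDPs in standard form. The method grew out of the boundary point and regularization methods [10, 8], and an iteration consists of one linear solve and one eigenvalue decomposition. Wen, Goldfarb and Yin analyzed it in [15]. Their main result, Theorem 2.9, is that the whole sequence of iterates converges to a primal and dual solution.

Two kinds of proof are known. The first kind studies a fixed point map. In [15], the iteration is written as a composition of two nonexpansive maps. Five lemmas identify its fixed points and determine when equality holds in the nonexpansiveness estimates, after which a continuity argument is applied to the limit points. In [3], the general alternating direction method is converted into Douglas–Rachford splitting [6], which is in turn converted into a proximal point method. The one-step form that results for SDP is given in [5]. For problems involving a subspace and its orthogonal complement, a related iteration is analyzed in [11] by means of partial inverses and in [7] by a fixed point argument.

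The second kind estimates the distance to a solution directly, as is done in [2] for general convex problems. The most economical proof of this kind that we know is Svaiter's [12], for Douglas–Rachford splitting. There a descent inequality is obtained by combining two monotonicity inequalities, regrouping the cross terms and completing a square. Its loss term involves an auxiliary sequence. Successive differences are then shown to vanish, and the limit points are identified by two further lemmas. Part of this work serves the greater generality of [12].

The proof given here shortens both routes. We split the error along the range of the adjoint constraint map and its orthogonal complement. The descent inequality then takes one line, with no cross terms to regroup. Its loss term is the infeasibility of the current iterate, which is already complementary, so every limit point is a solution by inspection. We need no fixed point characterization, equality cases, continuity of the iteration, auxiliary sequence or estimate of successive differences.

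The gain lies in this shorter derivation, and the ingredients are not new. The descent inequality is a special case of [12, Lemma 3.1] and of [2, Proposition 4.1]. The orthogonal splitting is the idea behind [11, 7] and appears in [15, (2.15)]. The use of monotonicity to bound a sum of squares goes back to Minty [9]. The final step is the usual one for Fejér monotone sequences, and it is the same as in [15].

One correction to the statement in [15] is unavoidable. The Slater condition assumed there does not imply that the SDP has a solution. We assume instead that a KKT point exists, as in [2, 5]. This covers every instance of the original theorem in which there is a solution to converge to; see Remark 2.2.

Subsection 2.1 states the method, and subsection 2.2 contains the proof. Section 3 adds a step size to the primal update.

### 1.1. Preliminaries

We write $S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $\langle X,S\rangle:=\mathbf{Tr}(XS)$ and Frobenius norm $\|\cdot\|$. If $X,S\succeq0$, then $\langle X,S\rangle=\|X^{1/2}S^{1/2}\|^2\ge0$. A pair $(X,S)$ is called *complementary* if $X\succeq0$, $S\succeq0$ and $\langle X,S\rangle=0$. Such pairs form a closed set, and any two of them satisfy

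$$\langle X-X',\,S-S'\rangle=-\langle X,S'\rangle-\langle X',S\rangle\le0. \tag{1.1}$$

For $V\in S^n$ with spectral decomposition $V=\sum_i\lambda_iq_iq_i^\top$, let

$$V_+:=\sum_{\lambda_i>0}\lambda_iq_iq_i^\top,\qquad V_-:=\sum_{\lambda_i<0}|\lambda_i|\,q_iq_i^\top .$$

Then $V=V_+-V_-$, and the pair $(V_-,V_+)$ is complementary.

## 2. The alternating direction method

### 2.1. The two-splitting scheme

Let $C\in S^n$ and $b\in\mathbb R^m$, and let $\mathcal A:S^n\to\mathbb R^m$ be a linear map with adjoint $\mathcal A^*$. The primal and dual SDPs are

$$\min_{X\in S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad\mathcal A(X)=b,\quad X\succeq0, \tag{2.1}$$

$$\max_{y\in\mathbb R^m,\ S\in S^n}\ b^\top y\quad\text{s.t.}\quad\mathcal A^*(y)+S=C,\quad S\succeq0. \tag{2.2}$$

Let $\mathcal X^*$ be the set of KKT points, that is, of triples $(X,y,S)$ such that

$$\mathcal A(X)=b,\qquad\mathcal A^*(y)+S=C,\qquad(X,S)\text{ is complementary}. \tag{2.3}$$

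Feasible points satisfy $\langle C,X\rangle-b^\top y=\langle X,S\rangle\ge0$. Hence $\mathcal X^*$ consists exactly of the primal and dual optimal solutions with zero duality gap.

**Assumption 2.1.** *The map $\mathcal A$ has full row rank, so that $\mathcal A^*$ is injective, and $\mathcal X^*$ is nonempty.*

**Remark 2.2.** In [15], full row rank is assumed together with the existence of a feasible $X\succ0$. These conditions hold for the problem

$$\min\{X_{11}:\ X_{12}=1,\ X\succeq0,\ X\in S^2\}.$$

Its infimum is $0$ and is not attained, since $X_{11}X_{22}\ge1$. The conclusion of [15, Theorem 2.9] therefore requires that (2.1) have an optimal solution. Once this is granted, the hypotheses of [15] imply Assumption 2.1. Indeed, the strong duality theorem [14] states that if (2.1) is strictly feasible and has a finite optimal value, then (2.2) attains the same value. This theorem is used only to compare the assumptions.

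The method minimizes the augmented Lagrangian of (2.2) in $y$, then in $S\succeq0$, and then updates the multiplier $X$. Its explicit form in [15] is the following.

> **Algorithm 1.** Fix $\mu>0$ and choose any $X^0,S^0\in S^n$. For $k=0,1,\dots$, compute
>
> $$y^{k+1}:=-(\mathcal A\mathcal A^*)^{-1}\big(\mu(\mathcal A(X^k)-b)+\mathcal A(S^k-C)\big), \tag{2.4a}$$
>
> $$V^{k+1}:=C-\mathcal A^*(y^{k+1})-\mu X^k, \tag{2.4b}$$
>
> $$S^{k+1}:=V^{k+1}_+,\qquad X^{k+1}:=\tfrac1\mu V^{k+1}_-. \tag{2.4c}$$

By (2.4c), the pair $(X^{k+1},S^{k+1})$ is complementary and $S^{k+1}-\mu X^{k+1}=V^{k+1}$. Applying $\mathcal A$ to (2.4b) and substituting (2.4a) gives

$$\mathcal A(V^{k+1})=\mathcal A(S^k)-\mu b. \tag{2.5}$$

### 2.2. Convergence of Algorithm 1

Let $M$ be the orthogonal projection onto the range of $\mathcal A^*$. Then $N:=I-M$ is the orthogonal projection onto the null space of $\mathcal A$. Given a reference point $(X^*,y^*,S^*)\in\mathcal X^*$, put

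$$s_k:=S^k-S^*,\qquad x_k:=\mu(X^k-X^*),\qquad e_k:=\|s_k\|^2+\|x_k\|^2 .$$

**Lemma 2.3.** *Under Assumption 2.1, for every reference point in $\mathcal X^*$ and every $k\ge0$,*

$$s_{k+1}-x_{k+1}=Ms_k-Nx_k, \tag{2.6}$$

$$e_{k+1}\ \le\ \|Ms_k\|^2+\|Nx_k\|^2\ =\ e_k-\|Ns_k\|^2-\|Mx_k\|^2. \tag{2.7}$$

*Proof.* Let $v:=s_{k+1}-x_{k+1}=V^{k+1}-S^*+\mu X^*$. Equations (2.4b), (2.5) and (2.3) give

$$v+x_k=\mathcal A^*(y^*-y^{k+1}),\qquad\mathcal A(v-s_k)=0. \tag{2.8}$$

Thus $Nv=-Nx_k$ and $Mv=Ms_k$, which is (2.6). By (1.1) we have $\langle s_{k+1},x_{k+1}\rangle\le0$, so $e_{k+1}\le\|v\|^2$. The Pythagorean theorem, applied to $v$, $s_k$ and $x_k$, now gives (2.7). □

**Theorem 2.4.** *Under Assumption 2.1, for any $\mu>0$ and any starting point, the sequence $\{(X^k,y^k,S^k)\}$ produced by Algorithm 1 converges to a point of $\mathcal X^*$.*

*Proof.* Fix a reference point. By (2.7), $\{e_k\}$ is nonincreasing, $Mx_k\to0$ and $Ns_k\to0$. In particular, $\{(X^k,S^k)\}$ is bounded and has a limit point $(\bar X,\bar S)$. This pair is complementary, and $M(\bar X-X^*)=0=N(\bar S-S^*)$. Hence $\mathcal A(\bar X)=b$ and $C-\bar S=\mathcal A^*(\bar y)$ for some $\bar y$, that is, $(\bar X,\bar y,\bar S)\in\mathcal X^*$.

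Now take this triple as the reference point. Then $\{e_k\}$ is nonincreasing and has a subsequence tending to zero, so $X^k\to\bar X$ and $S^k\to\bar S$. By (2.8), $\mathcal A^*(\bar y-y^{k+1})\to0$, and therefore $y^k\to\bar y$. □

**Remark 2.5.** The terms $\|Ns_k\|^2$ and $\|Mx_k\|^2$ in (2.7) are the ones discarded in [15, (2.16)]. Keeping them makes the fixed point characterization and the equality cases of [15] unnecessary.

These two terms measure infeasibility. The number $\|Ns_k\|$ is the distance from $S^k$ to $\{C-\mathcal A^*(y):y\in\mathbb R^m\}$, and $\|Mx_k\|$ is $\mu$ times the distance from $X^k$ to $\{X:\mathcal A(X)=b\}$. We put $r_k^2:=\|Ns_k\|^2+\|Mx_k\|^2$ and record a known bound; compare [15, Corollary 2.10] and [4, 5].

**Corollary 2.6.** *Under Assumption 2.1, $r_{k+1}\le r_k$ and $r_k^2\le e_0/k$ for all $k\ge1$.*

*Proof.* Let $\sigma_k:=s_{k+1}-s_k$ and $\xi_k:=x_{k+1}-x_k$. By (2.6), $\sigma_k-\xi_k=Mx_k-Ns_k$, which has norm $r_k$. Subtracting two consecutive instances of (2.6) gives $\sigma_{k+1}-\xi_{k+1}=M\sigma_k-N\xi_k$. For $k\ge1$, (1.1) gives $\langle\sigma_k,\xi_k\rangle\le0$, so

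$$r_{k+1}^2\le\|\sigma_k\|^2+\|\xi_k\|^2\le\|\sigma_k-\xi_k\|^2=r_k^2 .$$

Summing (2.7) then yields $kr_k^2\le\sum_{j=1}^kr_j^2\le e_0$. □

## 3. A step size in the primal update

The implementation in [15] replaces the update of $X$ in (2.4c) by

$$\widehat X^{k+1}:=\tfrac1\mu V^{k+1}_-,\qquad X^{k+1}:=(1-\rho)X^k+\rho\widehat X^{k+1}, \tag{3.1}$$

with $0<\rho<\frac{1+\sqrt5}2$. The larger interval $(0,2)$ was obtained in [1] when the linear block is updated second. For the present order of updates, it follows from a theorem of Tao on problems whose first block is quadratic [13, Theorem 2.3]. The quantity $E_k$ below also occurs in [13, Proposition 4.2]. We include this known result, which is not needed for Theorem 2.4, because it follows quickly from Lemma 2.3.

**Theorem 3.1.** *Under Assumption 2.1, for any $\mu>0$, any $\rho\in(0,2)$ and any starting point, Algorithm 1 with the update (3.1) converges to a point of $\mathcal X^*$.*

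*Proof.* Fix a reference point, and let $\hat x_k:=\mu(\widehat X^k-X^*)$ for $k\ge1$. The triple $(\widehat X^{k+1},y^{k+1},S^{k+1})$ is the result of one step of Algorithm 1 started at $(X^k,S^k)$. Hence (2.6) and (2.7) give

$$N\hat x_{k+1}-Nx_k=Ns_{k+1},\qquad\|s_{k+1}\|^2+\|\hat x_{k+1}\|^2\le\|Ms_k\|^2+\|Nx_k\|^2. \tag{3.2}$$

We apply the identity

$$\|(1-\rho)u+\rho w\|^2=(1-\rho)\|u\|^2+\rho\|w\|^2-\rho(1-\rho)\|u-w\|^2$$

with $u=Nx_k$ and $w=N\hat x_{k+1}$, and obtain

$$\tfrac1\rho\|Nx_{k+1}\|^2=\big(\tfrac1\rho-1\big)\|Nx_k\|^2+\|N\hat x_{k+1}\|^2+(\rho-1)\|Ns_{k+1}\|^2 .$$

Adding this to the inequality in (3.2) shows that $E_k:=\|Ms_k\|^2+\frac1\rho\|Nx_k\|^2$ satisfies

$$E_{k+1}\le E_k-(2-\rho)\|Ns_{k+1}\|^2-\|M\hat x_{k+1}\|^2. \tag{3.3}$$

Therefore $Ns_k\to0$ and $M\hat x_k\to0$, and by (3.2) the complementary pairs $(\widehat X^k,S^k)$ are bounded. As in Theorem 2.4, a limit point of these pairs extends to a point of $\mathcal X^*$, which we take as the new reference point.

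By (3.1) and (3.2), $Nx_k=N\hat x_k+(\rho-1)Ns_k$ for $k\ge1$. Thus $E_k\to0$ along a subsequence, and by (3.3) along the whole sequence. Now (3.2) gives $s_k\to0$ and $\hat x_k\to0$. Since

$$\|x_{k+1}\|\le|1-\rho|\,\|x_k\|+\rho\|\hat x_{k+1}\|$$

and $|1-\rho|<1$, we also have $x_k\to0$. Finally, (2.8) gives $\mathcal A^*(y^*-y^{k+1})=s_{k+1}-\hat x_{k+1}+x_k\to0$, so $y^k\to y^*$. □

**Remark 3.2.** The bound $\rho<2$ cannot be relaxed. For $n=m=1$, $\mathcal A(X)=X$, $b=1$, $C=0$ and $S^0=0$, the iteration gives $X^k-1=(1-\rho)^k(X^0-1)$. This does not converge if $\rho\ge2$ and $X^0\ne1$.

## 4. Conclusion

For an SDP with linearly independent constraints and a KKT point, convergence of the two-splitting scheme with a fixed penalty parameter follows from the single estimate (2.7). That estimate uses only the Pythagorean theorem and the nonnegativity of the inner product of two positive semidefinite matrices. We make no claim about the multiple-splitting scheme or the adaptive penalty rule of [15], neither of which is covered by the convergence theorem there.
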